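# Maximum Likelihood for Interval Censored Data: Sparsity and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric maximum likelihood estimate from interval censored data usually leaves most of the available intervals without mass. We show that the number of positive masses agrees, to within a factor $n^{o(1)}$, with two unobservable quantities, each increased by one. The first is the log likelihood ratio against the true distribution. The second is the estimation error, measured by $n$ times the squared Hellinger distance plus the truncated squared relative errors of the fitted probabilities. For a single failure time this holds for every distribution and every independent inspection process under which observed intervals of very small probability are polynomially rare. It holds in any fixed dimension if, in addition, the dependence between coordinates is bounded or the cell probabilities are bounded away from zero.

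Keywords: Degrees of freedom; Kuhn-Tucker conditions; Likelihood ratio; Self-regularization.

## 1 Introduction

Gentleman and Geyer (1994) ask two questions about the maximum likelihood estimate (MLE) of Peto (1973) and Turnbull (1976): which of its masses are zero, and whether it approaches the truth under a general inspection process. They answer the first with the Kuhn-Tucker conditions and the second with a consistency theorem. We show that the quantitative forms of these questions have the same answer. The number of positive masses measures the error of the estimate, both from above and from below.

Convexity alone gives an MLE with at most $n$ atoms (Lindsay, 1983). More is known in special models. The Grenander estimator has order $n^{1/3}$ jumps under smoothness conditions (Groeneboom, 2011), a result that rests on its explicit form. In shape-restricted regression with normal errors, Stein's identity relates the expected dimension of the fit to its risk (Meyer and Woodroofe, 2000). Polyanskiy and Wu (2020) prove a logarithmic bound for normal mixtures and call the phenomenon *self-regularization*. Han, Shen and Wu (2026) treat normal mixtures in all dimensions, as does Jiang (2026) for a randomly reweighted likelihood. Upper bounds on the error under interval censoring are given by Song (2004) and by Gao and Wellner (2013), among others.

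General interval censoring offers no explicit solution, no analytic kernel and no normal noise. Nor is there a single rate: every exponent in $[1/3,1)$ occurs in Section 5. Our results compare the support size with the error in the sample at hand, whatever the rate may be.

## 2 The Likelihood

Let the failure time $X\in\mathbb R^d$ have distribution $F_0$. Each coordinate has a random schedule of inspection times, with finitely many in any bounded interval, and the schedules are jointly independent of $X$. They divide $\mathbb R^d$ into *cells*, which are products of *sides* $(L,R]$, possibly unbounded. We observe only the cell containing $X$, and the data are $n$ independent such cells $A_1,\dots,A_n$. The case $d=1$ includes the model of Gentleman and Geyer.

Writing $F(A)$ for the probability of $A$, the log likelihood is
$$l(F)=\sum_{i=1}^n\log F(A_i).$$
Let $Q(E)$ be the expected number of cells of the partition that belong to a collection $E$. Then $\int F(A)\,dQ=1$ for every $F$, and $A_1$ has law $P(dA)=F_0(A)Q(dA)$. We make two assumptions, for some $0<c<1$.

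**Assumption 1:** $P\{F_0(A_1)\le\delta\}\le\delta^c/c$ for all $\delta>0$.

**Assumption 2:** At least one of the following holds.

(a) Both $F_0$ and the joint law of the $d$ schedules have densities between $c$ and $1/c$ with respect to the products of their $d$ marginals.

(b) With probability one, every cell of the partition has $F_0(A)\ge c$.

Assumption 1 holds if the number $K$ of cells has $EK^c\le1/c$, because the probability in question is at most $E\min(1,K\delta)$. It also allows infinite schedules. For example, it holds for some $c$ if a positive failure time with finite mean is inspected by a Poisson process.

*Assumption 2 is no restriction when $d=1$.* For $d\geq2$, version (a) allows arbitrary marginal distributions and marginal schedules. Version (b) allows arbitrary dependence, such as inspection of all coordinates at the same visits.

### 2.1 The Kuhn-Tucker Conditions

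By strict concavity of the logarithm, all MLEs $\hat F$ have the same fitted probabilities $\eta_i=\hat F(A_i)$. The Kuhn-Tucker conditions are
$$D(x)=\sum_{i=1}^n\frac{1_{A_i}(x)}{\eta_i}\le n\qquad\text{for all }x. \tag{1}$$
The Lagrange multiplier at $x$ is $n-D(x)$, and every MLE is concentrated on $\mathcal S=\{x:D(x)=n\}$.

Let $\alpha(x)=(1_{A_i}(x))_{i\le n}$, and let $r$ be the rank of $\{\alpha(x):x\in\mathcal S\}$. This is the rank of the matrix $\mathbf A_2$ in the uniqueness criterion of Gentleman and Geyer. Call a discrete MLE *basic* if the vectors $\alpha(x)$ at its atoms are linearly independent. Basic MLEs exist, since they correspond to the vertices of the polytope of solutions. The number $N$ of atoms of a basic MLE is at most $r$.

When $d=1$, the vectors belonging to distinct Turnbull intervals are linearly independent. Then $N$ is the number of these intervals with positive mass, and $r$ is the number with zero multiplier.

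### 2.2 The Number of Support Points

Put
$$\Lambda=l(\hat F)-l(F_0),\qquad h^2(F)=\tfrac12\int\{F(A)^{1/2}-F_0(A)^{1/2}\}^2dQ,$$
and let $B=\exp\{(\log n\,\log\log n)^{1/2}\}$, so that $B=n^{o(1)}$. Throughout, $C$ denotes a constant depending only on $c$ and $d$. The distributions themselves may change with $n$.

**Theorem 1** *Under Assumptions 1 and 2, for $n\ge C$, with probability at least $1-n^{-2}$, every basic MLE satisfies*
$$\frac{1+\Lambda}{C\log n}\le N\le r\le B^C(1+\Lambda).$$

Thus $N$ plays the role of the degrees of freedom of the likelihood ratio. For a fixed model, $\log N-\log(1+\Lambda)=o(\log n)$ almost surely.

The theorem is proved in Appendix A. Its first inequality comes from the following lemma, which is of a familiar kind. Polyanskiy and Wu (2020, Section 4) similarly deduce accuracy from sparsity.

**Lemma 1** *Under Assumption 1, with probability $1-O(n^{-3})$, for every $k\le n$ and every $F$ with $k$ atoms,*
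$$l(F)-l(F_0)+2nh^2(F)\le Ck\log n. \tag{2}$$

The substance of the theorem is the bound on $r$. By (1), $D$ reaches the ceiling $n$ at every support point and never passes it. If the weights $1/\eta_i$ were fixed in advance, many such contacts would be improbable, because a few extra observations turn a contact into a crossing. The weights are not fixed, so we descend through the scales of the noise. The contacts counted at one scale give a short description of the effect of the weights, and that description is accurate enough to count the contacts at the next scale.

## 3 Accuracy

The error of the fitted probabilities is measured by
$$\chi=\sum_{i=1}^n y_i^2,\qquad y_i=\min\Big\{\frac{\eta_i}{F_0(A_i)}-1,\ 1\Big\}.$$
Integrating (1) against $F_0$ gives $\sum F_0(A_i)/\eta_i\le n$. Since $\log t+1/t-1\ge\min\{(t-1)^2,1\}/8$, it follows that
$$\chi\le8\Lambda. \tag{3}$$
The total error, on observed cells and on new ones, is $\mathcal L=\chi+nh^2(\hat F)$.

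**Theorem 2** *Under Assumptions 1 and 2, for $n\ge C$, with probability at least $1-n^{-2}$, every basic MLE satisfies*
$$\frac{1+\mathcal L}{C\log n}\le N\le B^C(1+\mathcal L).$$

The proof is in Appendix B. The theorem says that the exponent in the rate of convergence of $(1+\mathcal L)/n$ can be read from $N/n$, with no knowledge of $F_0$ or of the inspection process. The second inequality uses both terms of $\mathcal L$; we do not claim it for the Hellinger term alone. We also do not know whether $B^C$ can be replaced by a power of $\log n$.

## 4 Computation

Gentleman and Geyer recommend setting small masses to zero and then inspecting the multipliers. The next result says what accuracy this guarantees and how far the pruning can go. For a trial solution $F$ with all $F(A_i)>0$, put $\mu_F(x)=n-\sum_i1_{A_i}(x)/F(A_i)$.

**Corollary 1** *On the events of Theorem 1 and Lemma 1, let $F$ have $k\le n$ atoms and satisfy $\mu_F(x)\ge-k$ for all $x$. Then $h^2(F)\le Ck(\log n)/n$ and $r\le B^Ck$.*

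Indeed, concavity gives $l(\hat F)-l(F)\le-\int\mu_F\,d\hat F\le k$. Hence $\Lambda+2nh^2(F)\le Ck\log n$ by (2), and Theorem 1 applies.

A self-consistent point that passes this test therefore carries its own error bound, even if it is not an MLE. On the other hand, no point that passes can be sparser than a basic MLE by more than a factor $n^{o(1)}$.

## 5 Examples

The following bound, proved in Appendix C, turns the comparisons into rates.

**Theorem 3** *Suppose that $P\{F_0(A_1)\le\delta\}\le b\,\delta^a\log^b(e/\delta)$ for $0<\delta\le1$, where $0<a\le2$ and $b>0$. Then for large $n$, with probability at least $1-n^{-2}$,*
$$\Lambda\le n^{1/(1+a)}(\log n)^{C},$$
*where $C$ depends on $a$, $b$ and $d$. If Assumption 2 also holds, then $r\le n^{1/(1+a)+o(1)}$ almost surely.*

Every exponent here is attained. Let $X$ be uniform on $(0,1)$, and inspect at the multiples of $2^{-j}$, where $j\geq0$ is chosen with probability proportional to $2^{-ja}$. The hypothesis of Theorem 3 holds. If $2^j$ is of order $n^{1/(1+a)}$, each cell of length $2^{-j}$ has expected count of order one. With probability tending to one, a positive fraction of these disjoint cells is observed, and each observed cell needs an atom. So $N$, $\Lambda$ and $\mathcal L$ are all $n^{1/(1+a)+o_p(1)}$.

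Next let $F_0$ have a density on $(0,1)^d$, and inspect each coordinate a fixed positive number of times in $(0,1)$. Suppose that this density and the joint density of the ordered inspection times are bounded away from zero and infinity. Then Assumption 2(a) holds. The side lengths have bounded joint densities, so $Q\{F_0(A)\le\delta\}=O\{\delta\log^{d-1}(e/\delta)\}$, and we may take $a=2$.

For a lower bound, let $T$ be the first inspection time of the first coordinate. Then $h^2(\hat F)$ is at least one eighth of the mean squared error of the first marginal distribution function at $T$. A step function with $N$ jumps makes this error at least of order $N^{-2}$, so (2) shows that $N^3$ is at least of order $n/\log n$. Thus all three quantities are $n^{1/3+o(1)}$.

## A Proof of Theorem 1

Let $n$ be large, and let $c'$ denote positive constants depending only on $c$ and $d$. Write $a\lesssim b$ for $a\le(\log n)^Cb$, and note that $B$ exceeds every fixed power of $\log n$. Call an event *likely* if it fails with probability $O(n^{-3})$.

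Put $m=\lceil(6/c)\log_2n\rceil$ and $w(A)=1/F_0(A)$, and let $\mathcal C$ be the set of cells with $F_0(A)>2^{-m}$. By Assumption 1 it is likely that all observed cells are in $\mathcal C$. Deterministic deductions below are made on that event.

### A.1 Proof of Lemma 1

We have $Q(\mathcal C)\le2^m$. So each axis can be cut into at most $n^C$ intervals $(a,b]$ such that the cells of $\mathcal C$ with an endpoint in $(a,b)$ on that axis have $Q$-measure at most $1/(dn^2)$. Call the products of these intervals *tiles*. Let $A^-$ be the union of the tiles inside $A$, and $A^+$ the union of those meeting $A$. For every $F$, Fubini's theorem gives
$$\int_{\mathcal C}F(A^+\setminus A^-)\,dQ\le n^{-2}. \tag{4}$$

If $F$ has $k\le n$ atoms, round its masses up to multiples of $n^{-3}$ to obtain $\tilde F$, and put $f(A)=\tilde F(A^+)1_{\mathcal C}(A)$. At most $n^{Ck}$ functions $f$ arise. On $\mathcal C$ we have $f\ge F$, and $\int_{\mathcal C}(f-F)\,dQ\le3n^{-2}$. By the Cauchy-Schwarz inequality,
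$$E\{f(A_1)/F_0(A_1)\}^{1/2}\le1-h^2(F)+2/n.$$
Hence $\prod_i\{f(A_i)/F_0(A_i)\}^{1/2}$ has mean at most $\exp\{2-nh^2(F)\}$, for every $F$ that gives rise to $f$. It exceeds $n^{C'k}$ times its mean with probability at most $n^{-C'k}$. Taking $C'$ large and summing over $f$ and $k$ proves (2), and with it the first inequality of Theorem 1.

### A.2 Groups

For the rest of Appendix A, probabilities are computed with a Poisson sample size of mean $n$. Observations in disjoint sets are then independent. The events we need do not refer to the MLE, and statements about the MLE are deduced from them when the sample size equals $n$. Conditioning on that size multiplies their failure probabilities by $O(n^{1/2})$, which is harmless.

Attach independent uniform marks $\zeta_1,\dots,\zeta_d$ to each observation. In case (a), let $\pi$ be the product of the laws of the $d$ marked sides. In case (b), let $\pi=P$, with the marks included. In both cases $c^2\pi\le P\le c^{-2}\pi$.

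Let $F_k$ be the $k$th marginal distribution function of $F_0$. A $k$th side $(L,R]$ has *root* $(j,q)$, where $0\le j<m$, if
$$2^{-j-1}<F_k(R)-F_k(L)\le2^{-j}$$
and $q$ is the least integer with $F_k(L)<q2^{-j-1}$. The side then contains the *pivot* $p=F_k^{-1}(q2^{-j-1})$, and
$$[F_k(L),F_k(R)]\subset[(q-1)2^{-j-1},(q+2)2^{-j-1}). \tag{5}$$
So sides with roots $(j,q)$ and $(j,q')$ are disjoint if $|q-q'|\ge3$. Let $V\geq1$ be the number of distinct vectors of $d$ roots among the observed cells.

We decompose cells in the manner of a range tree (Bentley, 1980). A *group* $g$ consists of a family $\mathcal A_g$ of possible observations and a *target* $T_g\subset\mathbb R^d$. The single group of level $0$ has all observations and all points.

Given a group $g'$ of level $k-1$, choose a root for coordinate $k$ and a direction, either left ($x_k\le p$) or right ($x_k>p$). Call this choice a *chart*. Its observations are those of $\mathcal A_{g'}$ with that root, and we discard charts of $\pi$-measure zero. Condition $\pi$ on the chart. For $x_k$ in the chosen direction, let $u(x_k)$ be the probability that the $k$th side contains $x_k$. The function $u$ is nondecreasing towards the pivot.

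For the left direction, let $G$ be the conditional distribution function of $L$ and put
$$\theta=G(L-)+\zeta_k\{G(L)-G(L-)\}.$$
For the right direction, use $-R$ in place of $L$. Then $\theta$ is uniform on $(0,1)$, and
$$\theta<u(x_k)\ \Longrightarrow\ x_k\in(L,R]\ \Longrightarrow\ \theta\le u(x_k). \tag{6}$$

A *right half* is an interval $I=[b2^{-e},(b+1)2^{-e})\subset[0,1]$ with $b$ odd and $1\le e\le m$. Dyadic intervals ending at $1$ are taken to be closed. Let $I^*=[(b-1)2^{-e},b2^{-e})$. Each right half defines a group of level $k$, a child of $g'$. Its family consists of the observations of the chart with $\theta\in I^*$. Its target consists of the points of $T_{g'}$ in the chosen direction with $u(x_k)\in I$. Groups of level $d$ are *final*. There are at most $n^C$ groups.

The *type* of a group lists $j$, $q \bmod 3$, the direction and $e$ for each of its coordinates. There are $\lesssim1$ types. Order each type lexicographically by $(q_1,b_1,q_2,b_2,\dots)$. The groups have two properties.

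**(G1)** *Groups of one type have disjoint families and disjoint targets. If $g'$ precedes $g$ in a type, no cell in $\mathcal A_g$ meets $T_{g'}$.*

To see this, consider the first coordinate at which the groups differ. If their roots differ, use (5), noting that $u>0$ on a target. Otherwise $b'\le b-2$, so $u(x_k)<\theta$ for points of $T_{g'}$ and observations of $\mathcal A_g$, and (6) applies. In particular, an observation is in $\lesssim1$ families and a point is in $\lesssim1$ targets.

**(G2)** *If $g$ has level $k$, $A\in\mathcal A_g$ and $x\in T_g$, then the first $k$ sides of $A$ contain $x_1,\dots,x_k$. For given $A$ and $x$ there is at most one such group of each level.*

The first statement is (6). For the second, at each level $A$ determines the root, $x$ determines the direction, and the first binary digit at which $\theta$ and $u(x_k)$ differ determines $I$.

For an observation $A$, let $A^\circ\subset A$ be the disjoint union of the targets of its final groups. Define $\alpha^\circ$, $D^\circ$ and $\mathcal S^\circ$ as before, with $A_i^\circ$ in place of $A_i$ and the same $\eta_i$. Thus $D^\circ\le D\le n$.

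**Lemma 2** *On a likely event, every $\alpha(x)$ with $x\in\mathcal S$ equals $\alpha^\circ(x')$ for some $x'\in\mathcal S^\circ$.*

*Proof.* The $k$th *inner side* of an observation consists of the points $y$ of its $k$th side such that $u(y)>\theta+2^{-m}$ in every level $k$ chart that contains the observation and has the direction of $y$. It is an interval, by the monotonicity of $u$. Induction on $k$ shows that the product of the inner sides lies in $A^\circ$.

Fix an interval $E$. In each chart let $u^*$ be the supremum of $u$ over the part of $E$ in the chosen direction. If the side meets $E$ and the inner side does not, then (6) and monotonicity give $u^*-2^{-m}\le\theta\le u^*$ in some chart containing the observation. An observation is in $\lesssim1$ charts, so this has probability $\lesssim2^{-m}$.

Apply this with $E=\mathbb R$, with $E$ a side of another observation, and with $E$ an inner side of another observation. Since $2^{-m}\le n^{-6}$, it is likely that all inner sides are nonempty and that inner sides meet whenever the corresponding sides do.

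Pairwise intersecting intervals have a common point. So for $x\in\mathcal S$ there is an $x'$ with $\alpha^\circ(x')\ge\alpha(x)$. Equality holds because $D^\circ(x')\le n=D(x)$. ∎

### A.3 Contacts with the Ceiling

Put $\lambda_g=n\pi(\mathcal A_g)$. In case (a), call a final group *common* if $\lambda_g\ge1$, and put $W_g=2^{j_1+\dots+j_d}$ for final groups. In case (b), call a group of any positive level *common* if $\lambda_g\ge1$, and put $W_g=1$. In both cases a final group with $\lambda_g<1$ is *rare*.

We have $c'W_g\le w\le CW_g$ on $\mathcal A_g$. The *noise scale* of $g$ is
$$\sigma_g=W_g\max(\lambda_g,1)^{1/2}.$$

**(G3)** *Let $g$ be common and $x\in T_g$. With probability at least $c/2$, a draw from $P(\cdot\mid\mathcal A_g)$ belongs to a final group, equal to $g$ or descended from it, whose target contains $x$.*

In case (a) this is certain. In case (b), let $g$ have level $k$ and condition on the schedules and marks. Membership of $\mathcal A_g$ depends only on the first $k$ sides, which must contain $x_1,\dots,x_k$. So if any cell of the partition is in $\mathcal A_g$, then so is the cell containing $x$, and that cell is observed with probability at least $c$. Hence $P(x\in A\mid\mathcal A_g)\ge c$.

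If $x\in A$, the descent from $g$ can fail only at a level where $\theta$ and $u(x_{k'})$ lie in the same dyadic interval of length $2^{-m}$. By the uniqueness in (G2), this has probability at most $d2^{-m}$ given $\mathcal A_g$. This proves (G3).

Call a Poisson count with mean $\bar\lambda$ *typical* if it is at most $\bar\lambda+\max(\bar\lambda,c^2)^{1/2}\log^2n$. By Bernstein's inequality it is likely that the counts in any $n^C$ prescribed sets are all typical. We use this for the families $\mathcal A_g$ and for the sets in Lemma 5.

Fix $\sigma\ge1$, and put
$$\tau=\sigma/B^2,\qquad z_g=\sum_{A_i\in\mathcal A_g}w(A_i),\qquad Z=\sum_{g\text{ final},\ \sigma_g<\sigma}z_g1_{T_g}.$$
Observation $i$ contributes either $0$ or $w(A_i)$ to $Z(x)$, and it contributes $0$ outside $A_i$. The next lemma is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

**Lemma 3** *Let $f$ be a nonrandom function with finitely many values. Let $g_1,g_2,\dots$ be the common groups of one type with nonempty targets and $\sigma/B\le\sigma_g<\sigma$. The probability that their counts are typical, that $Z+f\le\tau$ everywhere, and that $Z+f\ge-\tau$ somewhere in each of at least $H$ of their targets, is at most $\exp(-H/\log^4n)$.*

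*Proof.* Reveal first the observations outside all these families, and then the families in order. Consider the turn of $g$, conditionally on the past. Generate its observations as the first $\nu$ terms of an independent sequence from $P(\cdot\mid\mathcal A_g)$, where $\nu$ is Poisson with mean $\bar\lambda\ge c^2\lambda_g\ge c^2$. Let $Y_t$ be the maximum of $Z+f$ over $T_g$ when $t$ terms are used. By (G1), later families do not affect it.

Let $\kappa=\lceil C_1\tau/W_g\rceil$, where $C_1$ is a large constant. Suppose that $Y_t\ge-\tau$, with the maximum attained at $x$. Descendants of $g$ have noise scale at most $\sigma_g$. So by (G3) each further draw raises $Z(x)$ by at least $c'W_g$ with probability at least $c/2$. With probability at least $c/4$, at least $c\kappa/4$ of the next $\kappa$ draws do so. Therefore
$$\Pr(Y_{t+\kappa}>\tau)\ge(c/4)\Pr(Y_t\ge-\tau).$$

Since $\tau/W_g\le\lambda_g^{1/2}/B$, we have $\kappa\le1+\bar\lambda^{1/2}/\log^2n$. For typical $t$,
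$$\frac{\Pr(\nu=t)}{\Pr(\nu=t+\kappa)}\le\Big(\frac{t+\kappa}{\bar\lambda}\Big)^\kappa\le\Big(1+\frac{2\log^2n}{\bar\lambda^{1/2}}\Big)^\kappa\le C\log^2n.$$
Summing over $t$ gives
$$\Pr(Y_\nu\ge-\tau,\ \nu\text{ typical})\le\log^3n\,\Pr(Y_\nu>\tau).$$

Let $\xi_g$ be $0$ if $Y_\nu>\tau$, be $1+\log^{-3}n$ if $|Y_\nu|\le\tau$ and $\nu$ is typical, and be $1$ otherwise. The last display shows that its conditional mean is at most one. Hence $E\prod\xi_g\le1$. On the event of the lemma the product is at least $(1+\log^{-3}n)^H$, and Markov's inequality completes the proof. ∎

### A.4 Descent through the Scales

A group is *occupied* if its target meets $\mathcal S^\circ$. Let $M(\sigma)$ be the number of occupied common groups with $\sigma_g\ge\sigma$. Let $U(\sigma)$ be the number of occupied rare groups with $\sigma_g\ge\sigma$ that contain an observation.

The vector $\alpha^\circ(x)$ is the sum of the vectors $(1\{A_i\in\mathcal A_g\})_{i\le n}$ over the final groups with $x\in T_g$. So Lemma 2 gives
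$$r\le M(1)+U(1). \tag{7}$$

**Lemma 4** *On a likely event, for $\sigma=B,B^2,\dots$,*
$$M(\sigma/B)\lesssim1+M(\sigma)+U(\sigma)+B^6\chi.$$

*Proof.* All noise scales are at most $n^C$, so only $\lesssim1$ values of $\sigma$ matter. Consider the functions
$$f=-n+\sum_{g\in\mathcal O}\beta_g1_{T_g},$$
where $\mathcal O$ contains at most $s$ groups and the $\beta_g$ are multiples of $1/n$ bounded by $n^C$. There are at most $n^{Cs}$ of them. Apply Lemma 3 with $H=s\log^6n$, and sum over these functions, over $s\ge1$, over types and over $\sigma$. It is likely that none of the events of that lemma occurs.

We now choose $f$ from the data. Put $\hat z_g=\sum_{A_i\in\mathcal A_g}1/\eta_i$, so that $D^\circ=\sum_{g\text{ final}}\hat z_g1_{T_g}$. Let $\mathcal O$ consist of two kinds of final group:

- those counted by $M(\sigma)$ or $U(\sigma)$, for which $\beta_g$ is $\hat z_g$ rounded;
- those with $\sigma_g<\sigma$ and $\sum_{A_i\in\mathcal A_g}y_i^2>B^{-6}$, for which $\beta_g$ is $\hat z_g-z_g$ rounded.

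The coefficients are bounded by $n^C$, since $1/\eta_i\le n$ by (1). Each observation is in $\lesssim1$ families, so
$$|\mathcal O|\lesssim M(\sigma)+U(\sigma)+B^6\chi.$$

In any other final group with $\sigma_g<\sigma$, every observation has $|y_i|\le B^{-3}$, and hence $|1/\eta_i-w(A_i)|\le2w(A_i)|y_i|$. Its count is typical, so the Cauchy-Schwarz inequality gives $|\hat z_g-z_g|\lesssim\sigma/B^3$.

Any other final group with $\sigma_g\ge\sigma$ contributes to $D^\circ$ a nonnegative term that vanishes on $\mathcal S^\circ$.

Each point is in $\lesssim1$ targets. It follows that $Z+f\le D^\circ-n+\tau\le\tau$ everywhere, and that $Z+f\ge-\tau$ on $\mathcal S^\circ$. Therefore each type has fewer than $(1+|\mathcal O|)\log^6n$ occupied common groups with $\sigma/B\le\sigma_g<\sigma$. ∎

**Lemma 5** *On a likely event, $U(\sigma)\lesssim M(\sigma)+V$ for all $\sigma\ge1$.*

*Proof.* In case (a), fix a vector of roots and directions. Because $\pi$ is a product, $\theta$ and $u$ in each coordinate do not depend on the parent group. So the final groups correspond to products $I$ of right halves, and $\lambda_g=\lambda_0|I|$ for a fixed $\lambda_0$.

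Take a group $g$ counted by $U(\sigma)$, and start with $J=I$. While $\lambda_0|J|<1$, replace a side of $J$ by its dyadic parent, provided that the parent does not contain $0$. Charge $g$ to the box $J$ at which this stops.

The observations in $\mathcal A_g$ have their vector of $\theta$'s in the product of the parents of the sides of $J$. Since $\lambda_0|J|<2$, this set has bounded expected count, and so it contains $\lesssim1$ observations. Each observation is in $\lesssim1$ groups. Hence each $J$ is charged $\lesssim1$ times. There are two ways to stop.

If $\lambda_0|J|<1$, every side of $J$ has endpoints $2^{-e}$ and $2^{1-e}$ for some $e$. There are at most $m^d$ such boxes for each vector of roots and directions. Their total charge is $\lesssim V$.

If $\lambda_0|J|\ge1$, note that no side of $J$ contains $0$. Each side therefore lies in a unique right half with the same left endpoint. The product of these right halves contains $I$. It defines an occupied common group with noise scale at least $W_g=\sigma_g\geq\sigma$, and it determines $J$ up to $m^d$ choices. The total charge of these boxes is $\lesssim M(\sigma)$.

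In case (b), rare groups have $\sigma_g=1$, so only $\sigma=1$ matters. Among $g$ and its ancestors, take the one of lowest level with $\lambda<1$. Its parent $g'$ is either occupied and common, or of level $0$. Carry out the same enlargement in the single coordinate of this chart. The charge goes either to an occupied common child of $g'$, or to one of $m$ intervals in a chart of $g'$. There are boundedly many such charts, because every side has probability at least $c$. Hence $U(1)\lesssim M(1)+1$. ∎

Lemmas 4 and 5 give $M(\sigma/B)\le(\log n)^C\{M(\sigma)+V+B^6\chi\}$. Start above the largest noise scale, where $M=0$. We reach $\sigma=1$ in at most $C\log n/\log B$ steps, and $(\log n)^{\log n/\log B}=B$. By (7),
$$r\le B^C(V+\chi). \tag{8}$$

### A.5 The Number of Roots

In view of (3) and (8), the next lemma completes the proof of Theorem 1.

**Lemma 6** *On a likely event, $V\lesssim1+\Lambda$.*

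*Proof.* In case (b), $V$ is bounded. In case (a), boundedly many root vectors have all $j_k\le1$. Divide the others into $\lesssim1$ classes by fixing $(j_1,\dots,j_d)$ and the residues of $q=(q_1,\dots,q_d)$ modulo $9$. It is enough to treat one class.

If $j_k\le1$, put $\phi_k=1$ on $(0,1)$. If $j_k\ge2$, let $\phi_k$ be $1$ on the part of the right-hand interval of (5) inside $(0,1)$, be $-1$ on an adjacent subinterval of $(0,1)$ of the same length, and be $0$ elsewhere. Let $\rho_q$ be the product over $k$ of the images of $\phi_k(t)\,dt$ under $F_k^{-1}$.

Each $\rho_q$ has total mass zero. The products of the $\phi_k$ have disjoint supports within the class, so $\sum_q|\rho_q|\le F_0/c$. The functions $s_q(A)=c\rho_q(A)/F_0(A)$ therefore satisfy
$$Es_q(A_1)=0,\qquad\sum_q|s_q|\le1,\qquad s_q\ge c^2\text{ on cells with root vector }q.$$
At most $2^d$ of them are nonzero at any cell. Indeed, when $j_k\ge2$, the integral of $\phi_k$ from $F_k(L)$ to $F_k(R)$ vanishes unless one of these limits is interior to its support.

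For $|a_q|\le1/2$, the measure $F_0+c\sum a_q\rho_q$ is a distribution. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\Lambda\ge\sum_qG_q,\qquad G_q=\max_{|a|\le1/2}(aS_q-2^da^2S_q')\ge0,$$
where $S_q=\sum_is_q(A_i)$ and $S'_q=\sum_is_q(A_i)^2$.

Let $\bar\lambda_q$ be the expected number of observations with root vector $q$. We claim that
$$\Pr(G_q\ge c')\ge c'\min(1,\bar\lambda_q). \tag{9}$$
Put $v=ES_q^2=ES_q'\ge c^4\bar\lambda_q$ and $v_0=c^6/64$.

Suppose that $v\ge v_0$. We have $ES_q^4\le3v^2+v$. By the Paley-Zygmund and Markov inequalities, $S_q^2\ge v/2$ and $S_q'\le Cv$ hold together with probability at least $c'$. Taking $a$ to be a small multiple of $\pm v^{-1/2}$ gives (9).

Suppose that $v<v_0$, so that $\bar\lambda_q\le c^2/64$. With probability at least $\bar\lambda_q/e$, exactly one observation has root vector $q$. The other observations make an independent contribution to $S_q$, with mean at most $\bar\lambda_q$ in absolute value and variance at most $v_0$. Their contribution to $S'_q$ has mean at most $v_0$. So with conditional probability at least $1/2$ we have $S_q\ge c^2/2$ and $S_q'\le2$. This gives (9) again.

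Finner's (1992) inequality states that $E\prod f_q\le\prod(Ef_q^K)^{1/K}$ for nonnegative functions of independent variables, if each variable enters at most $K$ of the functions. Apply it with $K=2^d$ and $f_q=\exp(-1\{G_q\ge c'\}/K)$. The variables are the restrictions of the sample to the atoms of the partition generated by the sets $\{s_q\ne0\}$.

With $\Gamma=\sum_q\min(1,\bar\lambda_q)$, this gives $E\prod f_q\le e^{-c'\Gamma}$. By Markov's inequality it is likely that $\Gamma\le C(\sum G_q+\log^2n)$. The number of observed root vectors in the class is a sum of independent indicators with mean at most $\Gamma$, so it is likely to be at most $2\Gamma+\log^2n$. ∎

## B Proof of Theorem 2

The sample size is again fixed. The first inequality follows from (2) and (3), since $\Lambda\geq0$.

For the second, put $y_F(A)=\min\{F(A)/F_0(A)-1,1\}$. Then $Ey_F(A_1)\le0$ and $Ey_F(A_1)^2\le12h^2(F)$. We claim that it is likely that every $F$ with $k\le n$ atoms satisfies
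$$\sum_iy_F(A_i)\le\log n\,\Big[1+\Big\{k\Big(\sum_iy_F(A_i)^2+nh^2(F)\Big)\Big\}^{1/2}\Big]. \tag{10}$$

We use the symmetrization of Vapnik and Chervonenkis (1971). Suppose that all $A_i$ are in $\mathcal C$ and that some $F$ violates (10). Draw a second sample $A'_1,\dots,A'_n$. By the Chebyshev and Markov inequalities, with conditional probability at least $1/3$ it lies in $\mathcal C$ and satisfies
$$\sum y_F(A_i')\le\{48nh^2(F)\}^{1/2},\qquad\sum y_F(A_i')^2\le48nh^2(F).$$
The differences $\Delta_i=y_F(A_i)-y_F(A_i')$ then satisfy
$$\sum\Delta_i\ge c'\log n\,\Big\{1+\Big(k\sum\Delta_i^2\Big)^{1/2}\Big\}. \tag{11}$$

Rounding the masses of $F$ to multiples of $2^{-m}n^{-2}$ changes each $\Delta_i$ by at most $2/n$, so it preserves (11) with a smaller $c'$. Given the $2n$ cells, points have at most $(4n+1)^d$ incidence patterns. There are therefore at most $n^{Ck}$ rounded vectors $\Delta$. Under independent random exchanges of $A_i$ with $A_i'$, Hoeffding's inequality shows that each satisfies (11) with probability at most $\exp(-c'k\log^2n)$. Summing over the vectors and over $k$ proves the claim.

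Now let $\hat F$ be basic. The $i$th term of $\Lambda$ is at most $y_i$ when $y_i<1$, and it is at most $m$ in any case. So (10) gives
$$\Lambda\le\sum y_i+m\chi\lesssim1+(N\mathcal L)^{1/2}+\mathcal L.$$
By Theorem 1, $N\le B^C\{1+(N\mathcal L)^{1/2}+\mathcal L\}$. Solving for $N$ gives $N\le B^{C}(1+\mathcal L)$ with a larger $C$.

## C Proof of Theorem 3

We use Theorem 1 of Wong and Shen (1995). Let $H(t)$ be the Hellinger bracketing entropy of a class of densities, and let $p_0$ be the true density. There are universal positive constants $c_1,\dots,c_4$ with the following property. If
$$\int_{\epsilon^2/256}^{\sqrt2\epsilon}H^{1/2}(t/c_3)\,dt\le c_4n^{1/2}\epsilon^2, \tag{12}$$
then, outside an event of probability at most $4\exp(-c_2n\epsilon^2)$, every $p$ in the class with $\|p^{1/2}-p_0^{1/2}\|_2\ge\epsilon$ has likelihood ratio against $p_0$ at most $\exp(-c_1n\epsilon^2)$.

Assumption 1 holds for some $c$. Put $\delta=n^{-1/(1+a)}$ and $\epsilon^2=\delta^a(\log n)^{C_2}$, with $C_2$ large. Call a cell *small* if $F_0(A)\le\delta$, and *large* otherwise. It is likely that $\lesssim n\delta^a=1/\delta$ observed cells are small, and each contributes at most $m$ to $\Lambda$.

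Merge the small cells into one point of the sample space, and add a dummy point of true probability zero. Define a density $p_F$ as follows. On large cells it is $(1-\epsilon^2)\{F(A)+F_0(A)\}/2$ with respect to $Q$. At the merged point it is $(1-\epsilon^2)/2$ times the true probability. The remaining mass, which is at least $\epsilon^2$, goes to the dummy point. So every $p_F$ is at distance at least $\epsilon$ from $p_0$.

To construct brackets, number the tiles of Section A.1 along each axis and form dyadic blocks of tiles. There are $\lesssim1$ shapes of block, and blocks of one shape are disjoint. Each of $A^-$ and $A^+$ is a disjoint union of $\lesssim1$ blocks.

Round the $F$-mass of every block down to a multiple of $\gamma\le1$. Each shape receives at most $1/\gamma$ units, so the logarithm of the number of possible results is $\lesssim1/\gamma$. Each result gives lower and upper bounds for $F(A)$ that differ by at most $\gamma(\log n)^C+F(A^+\setminus A^-)$. By (4), the squared Hellinger size of this bracket on the large cells is
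$$\lesssim\gamma^2\int_{F_0(A)>\delta}\frac{dQ}{F_0(A)}+n^{-2}\lesssim\gamma^2\delta^{a-2}+n^{-2}.$$
The dummy point adds only a logarithmic term to the entropy. Hence $H(t)\lesssim\delta^{a/2-1}/t$ for $n^{-3/4}\le t\le1$. Since $n\delta^{3a/2}=\delta^{a/2-1}$, condition (12) holds when $C_2$ is large.

It is therefore likely that, for every $F$,
$$\sum_{A_i\text{ large}}\log\frac{F(A_i)+F_0(A_i)}{2F_0(A_i)}\le2n\epsilon^2+\#\{i:A_i\text{ small}\}\lesssim1/\delta.$$
Finally, $\log t\le2\log\{(1+t)/2\}$, so $\Lambda\lesssim1/\delta$. The statement about $r$ follows from Theorem 1 and the Borel-Cantelli lemma.

## References

BENTLEY, J. L. (1980). Multidimensional divide-and-conquer. *Comm. ACM* **23**, 214–229.

FINNER, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20**, 1893–1901.

GAO, F. & WELLNER, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electron. J. Statist.* **7**, 364–380.

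GENTLEMAN, R. & GEYER, C. J. (1994). Maximum likelihood for interval censored data: Consistency and computation. *Biometrika* **81**, 618–623. Also Technical Report 588 (1993), School of Statistics, University of Minnesota.

GROENEBOOM, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**, 2234–2258.

HAN, Y., SHEN, Y. & WU, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

JIANG, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11**, 86–94.

MEYER, M. & WOODROOFE, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

MULMULEY, K., VAZIRANI, U. V. & VAZIRANI, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**, 105–113.

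PETO, R. (1973). Experimental survival curves for interval-censored data. *Appl. Statist.* **22**, 86–91.

POLYANSKIY, Y. & WU, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

SONG, S. (2004). Estimation with univariate "mixed case" interval censored data. *Statist. Sinica* **14**, 269–282.

TURNBULL, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. R. Statist. Soc.* B **38**, 290–295.

VAPNIK, V. N. & CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.

WONG, W. H. & SHEN, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.
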